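\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{When can feature labels be ignored?\\ Sufficientness postulates for extended feature allocation models}
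\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an extended feature allocation model, the labels of the features and their probabilities form an arbitrary point process. Beraha, Camerlenghi and Ghilotti characterized the priors whose prediction of new features uses only the sample size, or only the sample size and the number of observed features. We solve the characterization problem for every summary of the individual labels, with or without the observed frequencies. One consequence is a dichotomy. The prediction of the new features of the next two individuals ignores the observed labels if and only if either the labels are i.i.d.\ and independent of the probabilities, or the prior is a mixed Poisson or mixed binomial process. We make no moment assumption. Moreover, each postulate is required only along a set of sample sizes whose reciprocals have a divergent sum, and we show that this condition is sharp.
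\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

A feature allocation model describes individuals who each display finitely many features out of a random, possibly infinite, collection. The Indian buffet process \citep{GG05} is the best known example. A common use of these models is to predict the features that a sample has missed. It then matters which parts of the sample a given prior lets into the prediction. A \emph{sufficientness postulate} fixes a statistic and asks for all priors under which the prediction is a function of that statistic. For categorical data and species sampling, see \citet{Zab82} and \citet{Bac17}.

For features, \citet{Jam17} found that under completely random measure priors the law of the new features involves the sample size alone. \citet{CF21} and \citet{Cam24} proved characterizations inside the class of scaled processes. \citet{Bat18} classified the models with a product-form probability function, whose predictions are studied by \citet{Ghi26}. The most general result we know is Theorem 4 of \citet{BCG}, where labels and probabilities form an arbitrary point process $\Psi$ with $\sigma$-finite factorial moment measures. It has two parts. The law of the next individual's new features depends only on the sample size $n$ exactly when $\Psi$ is Poisson. It depends only on $n$ and the number $K_n$ of observed features exactly when $\Psi$ is mixed Poisson or mixed binomial.

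Beyond $K_n$, a sample carries two kinds of information: the labels of the observed features and their frequencies. Both of these postulates discard the two together. They therefore do not say which priors ignore the labels while remaining free to use the frequencies, although learning from labels is the purpose of extended models. Nor do they say which priors ignore the frequencies, or use only part of each label, such as the gene in which a variant lies.

\subsection{Our contributions}

We answer these questions in one theorem. Let $\tau$ be any measurable function of a label. Theorem~\ref{thm:main} lists all priors under which the $\tau$-values of the observed features suffice for predicting the new features of the next individual. It also lists all priors under which these values, paired with the frequencies, suffice for predicting the new features of the next two individuals. For constant $\tau$, the first list is the mixed Poisson and mixed binomial class of \citet{BCG}. The second list adds the standard models, with i.i.d.\ labels, and nothing else. Every other prior uses the labels in prediction.

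We also weaken the hypotheses. No moment measure is assumed to be $\sigma$-finite, and a postulate is imposed only for $n$ in a set $\calN$ with $\sum_{n\in\calN}1/n=\infty$. Theorem~\ref{thm:sharp} shows that the characterizations, including the two known ones, fail for every set $\calN$ for which the series converges.

Like \citet{BCG}, we work through Palm calculus. They read their postulates as statements on reduced Palm kernels and apply a theorem of \citet{Kal73}. A predictive law, however, determines only certain integrals of these kernels, and Theorem~\ref{thm:sharp} shows that the kernels cannot be recovered one sample size at a time. Most of our work goes into this passage. We use the complex-analytic argument behind the M\"untz--Sz\'asz theorem \citep[Chapter 15]{Rud87}, and an observation on binary variables that goes back to \citet{Yul03}. The final step, from a Palm invariance to a representation of the prior, is a variant of the results of \citet{Kal73} and \citet{Pen08}. We prove it in the form we need.

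\subsection{Outline of the paper}

Section~\ref{sec:model} defines the model, the postulates and the relevant priors. Section~\ref{sec:post} states the results, and Section~\ref{sec:disc} is a short discussion. All proofs are in the supplementary material that follows the references.

\section{Extended feature allocation models}\label{sec:model}

\subsection{Model definition}

Let $\X$ be a Polish space of labels and put $\Theta=\X\times(0,1)$. A \emph{configuration} is a counting measure $\psi=\sum_j\delta_{(x_j,s_j)}$ on $\Theta$ with distinct labels $x_j$ and $\sum_j s_j<\infty$. Configurations form a standard Borel space. Throughout, $\Psi=\sum_j\delta_{(X_j,S_j)}$ is a random configuration that is not almost surely empty. The observations are the Bernoulli processes
\[
Z_i=\sum_j A_{i,j}\,\delta_{X_j},\qquad i\ge1,
\]
where, given $\Psi$, the $A_{i,j}$ are independent Bernoulli variables with means $S_j$. The condition $\sum_jS_j<\infty$ says exactly that each individual displays finitely many features.

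The sample $\bm Z=(Z_1,\dots,Z_n)$ displays $K_n$ distinct labels $x^*_\ell$, with frequencies $m_\ell$. Let $\Psi'_n$ consist of the points of $\Psi$ whose labels do not occur in $\bm Z$, and let $Z'_{n,i}$ be the restriction of $Z_{n+i}$ to those labels. Given $(\bm Z,\Psi)$, the $Z'_{n,i}$, $i\ge1$, are i.i.d.\ Bernoulli processes generated by $\Psi'_n$.

\begin{definition}
Let $T_n=T_n(\bm Z)$, $n\ge1$, be statistics, and let $\calN\subseteq\{1,2,\dots\}$. We call $T_n$ \emph{sufficient at horizon $H$ along $\calN$} if, for every $n\in\calN$, the vector $(Z'_{n,1},\dots,Z'_{n,H})$ and $\bm Z$ are conditionally independent given $T_n$. We call it \emph{fully sufficient} if $\Psi'_n$ and $\bm Z$ are conditionally independent given $T_n$ for every $n\ge1$.
\end{definition}

Dependence on $n$ is always allowed. Full sufficiency implies sufficiency at all horizons and all sample sizes. Given a Borel map $\tau$ from $\X$ to a Polish space $\Y$, we study the statistics
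\[
L^\tau_n=\sum_{\ell=1}^{K_n}\delta_{\tau(x^*_\ell)},
\qquad
F^\tau_n=\sum_{\ell=1}^{K_n}\delta_{(\tau(x^*_\ell),\,m_\ell)}.
\]
For constant $\tau$ they reduce to $K_n$ and to the frequency spectrum. When $\tau$ is the identity, $L_n^\tau$ is the set of observed labels.

\subsection{Priors with conditionally independent marks}

In the following priors, the features interact only through a function $\sigma$ of their coordinates.

\begin{definition}\label{def:marked}
Let $\sigma$ be a Borel map from $\Theta$ to a Polish space $\UU$. Let $\UU_0,\UU_\infty$ be disjoint Borel subsets of $\UU$, and let $\rho$ be a kernel from $\UU_0\cup\UU_\infty$ to $\Theta$ with $\rho(\cdot\mid u)$ concentrated on $\sigma^{-1}\{u\}$. Suppose that $\rho(\cdot\mid u)$ is a probability measure for $u\in\UU_0$, and an infinite measure with $\int s\,\rho(\dd x\,\dd s\mid u)=1$ for $u\in\UU_\infty$. We call $\Psi$ \emph{$\sigma$-marked}, with kernel $\rho$, if it has the law of the following construction.
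\begin{enumerate}
\item[(i)] Draw a finite or countable family $\xi=(U_j)$ of points of $\UU_0$, repetitions allowed, and a finite measure $\Lambda$ on $\UU_\infty$, from some joint law.
\item[(ii)] Given $(\xi,\Lambda)$, draw one point from each $\rho(\cdot\mid U_j)$ and a Poisson process with intensity $\int\rho(\cdot\mid u)\Lambda(\dd u)$, all independently, and superpose them.
\end{enumerate}
\end{definition}

For constant $\sigma$ there are two possibilities. One is a mixed binomial process: a random finite number $M$ of i.i.d.\ points with law $\nu$. The other is a mixed Poisson process, with intensity $\gamma\nu$ for a fixed infinite measure $\nu$ and a random $\gamma\ge0$. A mixed Poisson process with finite $\nu$ is also mixed binomial.

For a Borel set $D\subseteq\Y$, define $\sigma_D:\Theta\to\Y\times[0,1]$ by
\[
\sigma_D(x,s)=\bigl(\tau(x),\ s\,\one_D(\tau(x))\bigr).
\]
This map retains the summary of the label, and retains the probability only if the summary lies in $D$.

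\section{Sufficientness postulates}\label{sec:post}

\begin{theorem}\label{thm:main}
Let $\tau:\X\to\Y$ be Borel, and suppose that
\begin{equation}\label{eq:muntz}
\sum_{n\in\calN}\frac1n=\infty .
\end{equation}
\begin{enumerate}
\item[(a)] $L_n^\tau$ is sufficient at horizon one along $\calN$ if and only if $\Psi$ is $\sigma_\emptyset$-marked.
\item[(b)] $F_n^\tau$ is sufficient at horizon two along $\calN$ if and only if there are a Borel set $D\subseteq\Y$ and a probability kernel $G$ from $\Y$ to $\X$ such that $\Psi$ is $\sigma_D$-marked with a kernel satisfying
\begin{equation}\label{eq:G}
\rho(\dd x\,\dd s\mid y,t)=G(\dd x\mid y)\,\delta_t(\dd s)\qquad\text{whenever }y\in D.
\end{equation}
\end{enumerate}
In both cases, the conditions are also equivalent to full sufficiency of the statistic.
\end{theorem}

Part (b) says that the discarded part of a label can be useless for only two reasons. Over $D$, it is noise given the summary, unrelated even to the probability of its own feature. Off $D$, it may be informative about that probability, but given the summary neither of them is informative about the other features. The two extreme choices of $\tau$ give the following list.

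\begin{corollary}\label{cor:four}
Assume \eqref{eq:muntz}, and let each postulate below be imposed for all $n\in\calN$.
\begin{enumerate}
\item[(i)] The law of $Z'_{n,1}$ given $\bm Z$ depends only on $n$ if and only if $\Psi$ is Poisson.
\item[(ii)] It depends only on $n$ and $K_n$ if and only if $\Psi$ is mixed Poisson or mixed binomial.
\item[(iii)] It depends only on $n$ and the set of observed labels if and only if $\Psi$ is $\sigma$-marked for $\sigma(x,s)=x$.
\item[(iv)] The law of $(Z'_{n,1},Z'_{n,2})$ given $\bm Z$ depends only on $n$ and the frequency spectrum if and only if $\Psi$ is mixed Poisson, or mixed binomial, or is obtained by attaching independent i.i.d.\ labels to an arbitrary random family $(S_j)$.
\end{enumerate}
\end{corollary}

Points (i) and (ii) are the conclusions of \citet[Theorem 4]{BCG}, now without moment conditions and from a set of sample sizes that may have density zero, such as the primes. The priors in (iii) superpose an independently marked process and a Cox process with a fixed kernel for the probabilities. The determinantal prior and the shot-noise Cox prior of \citet{BCG} are examples. By (iii), any prior outside this class uses the frequencies at some sample size. In (iv), the last alternative contains all scaled processes, while the first two allow any dependence between a label and its own probability. These two freedoms cannot be combined without making the labels relevant.

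\begin{example}
Let $\tau$ assign each label to one of finitely many groups. By Theorem~\ref{thm:main}(a), the numbers of observed features in the groups are sufficient exactly when each group is mixed binomial or mixed Poisson, and the groups are independent given their mixing variables $M$ or $\gamma$. The joint law of the mixing variables is arbitrary. By Theorem~\ref{thm:main}(b), passing to the frequency spectra of the groups admits just one more kind of group. Its labels are i.i.d.\ and independent of everything else, while its probabilities may depend in any way on each other, on those of other such groups, and on the mixing variables.
\end{example}

The next result shows that \eqref{eq:muntz} is necessary in all four parts of Corollary~\ref{cor:four}, even if the horizon is increased.

\begin{theorem}\label{thm:sharp}
Let $\sum_{n\in\calN}1/n<\infty$ and $H\ge1$. There is a prior $\Psi$ with $\X=[0,2]$ and a Poisson number of points, belonging to none of the classes in Corollary~\ref{cor:four}, such that $(Z'_{n,1},\dots,Z'_{n,H})$ is independent of $\bm Z$ for every $n\in\calN$.
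\end{theorem}

\begin{remark}
\citet{BCG} allow $S_j=1$, which we exclude. Some such restriction is needed already for (i) and (ii). If $\Psi=\delta_{(x,1)}+\delta_{(x',1)}$ for fixed $x\ne x'$, then $Z'_{n,1}=0$ for all $n\ge1$, but $\Psi$ is neither mixed Poisson nor mixed binomial.
\end{remark}

The source of the dichotomy can be seen when $\tau$ is constant and the sample displays a single feature. The next individual either displays that feature or does not. The postulate makes the label uninformative about later discoveries both before and after this binary outcome is revealed. As \citet{Yul03} observed for attributes, this forces the outcome to be unrelated either to the label or to the later discoveries. A priori, which alternative holds could vary with the sample size and the frequency. Analyticity rules this out. An induction on the total frequency of the other observed features then carries the same alternative to all samples.

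\section{Discussion}\label{sec:disc}

We have described all priors whose prediction of new features depends on a given summary of each observed label, with or without its frequency. For prior elicitation, Corollary~\ref{cor:four}(iv) gives a converse to the familiar fact that standard models ignore labels: apart from mixed Poisson and mixed binomial priors, no other model does.

One question is left open. In Theorem~\ref{thm:main}(a), the next observation alone forces the characterization. Our proof of part (b) uses the next two, and we do not know whether one would suffice.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theproposition}{S\arabic{proposition}}

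\begin{center}\Large Supplementary material\end{center}

\section*{Organization of the supplementary material}

Section~\ref{app:moments} contains the analytic lemma. Section~\ref{app:palm} shows that a conditional independence under the Campbell measure makes $\Psi$ $\sigma$-marked. Section~\ref{app:tools} turns the postulates into moment identities and proves the dichotomy. Section~\ref{app:main} proves Theorem~\ref{thm:main}, and Section~\ref{app:rest} proves Corollary~\ref{cor:four} and Theorem~\ref{thm:sharp}.

\section{Auxiliary results on moment arrays}\label{app:moments}

A \emph{moment array} is a function of integers $a,b\ge0$, defined for $a+b\ge d$ for some $d$, of the form
\[
\alpha(a,b)=\int t_1^at_2^b\,\dd\mu_1-\int t_1^at_2^b\,\dd\mu_2,
\]
where $\mu_1,\mu_2$ are measures on $(0,1]^2$ for which these integrals are finite. Linear combinations of moment arrays are moment arrays. So are products, by multiplicative convolution, and the shifts
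\[
\alpha^+(a,b)=\alpha(a+1,b),\qquad \alpha^-(a,b)=\alpha(a,b+1).
\]
For $\calN$ satisfying \eqref{eq:muntz}, put $\calM=\{n-1:n\in\calN\}$.

\begin{lemma}\label{lem:array}
\begin{enumerate}
\item[(i)] If $\alpha(a,b)=0$ whenever $a+b$ is a sufficiently large element of $\calM$, then $\mu_1=\mu_2$. Thus $\alpha$ vanishes wherever it is defined, and we write $\alpha=0$.
\item[(ii)] If $\alpha_1,\alpha_2$ are moment arrays with $\alpha_1\alpha_2=0$, then $\alpha_1=0$ or $\alpha_2=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The signed measure $\eta=t_2^d\mu_1-t_2^d\mu_2$ is finite. Its transform $\hat\eta(z_1,z_2)=\int t_1^{z_1}t_2^{z_2}\,\dd\eta$ is bounded and continuous on $\{\Re z_1,\Re z_2\ge0\}$ and holomorphic in the interior.

(i) The zeros $z$ of a nonzero bounded holomorphic function on the right half-plane satisfy $\sum\Re z/(1+|z|^2)<\infty$ \citep[Theorem 15.23, after a conformal map]{Rud87}. For a fixed integer $a\ge0$, the function $\hat\eta(a,\cdot)$ is bounded and holomorphic there, and vanishes at $r-a-d$ for all large $r\in\calM$. By \eqref{eq:muntz} it is identically zero. So all moments of $\eta$ vanish, and $\eta=0$.

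(ii) Use a common $d$, and let $\eta_1,\eta_2$ be the corresponding measures. Their multiplicative convolution has moments $(\alpha_1\alpha_2)(a,b+d)$, so it is zero by (i). Hence $\hat\eta_1\hat\eta_2\equiv0$. The domain is connected, so one factor vanishes in the interior, and then on the boundary by continuity.
\end{proof}

Taking $t_1=t_2$ shows that (i) also applies to moment sequences in a single index $r=a+b$.

\section{A representation through the Campbell measure}\label{app:palm}

For a configuration $\psi$ put $Q(\psi)=\prod_j(1-s_j)\in(0,1]$. Write $\vartheta_j=(X_j,S_j)$. The reduced Campbell measure $C$ is defined by $\int\phi\,\dd C=\E\sum_j\phi(\vartheta_j,\Psi-\delta_{\vartheta_j})$ for $\phi\ge0$. Since $c:=\int sQ(\psi)\,\dd C=\Pp(K_1=1)\in(0,1]$, the formula
\[
\bar\Pp(\dd x\,\dd s\,\dd\psi)=c^{-1}s\,Q(\psi)\,C(\dd x\,\dd s\,\dd\psi)
\]
defines a probability measure equivalent to $C$. We denote its coordinates by $(X,S,\Phi)$ and abbreviate $Q(\Phi)$ to $Q$. It is the joint law of the observed feature and the unseen ones, given $K_1=1$.

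\citet{Kal73} treated the next statement for constant $\sigma$. \citet{Pen08} proved the related equivalence between Palm invariance and exchangeability for marked point processes on an interval.

\begin{proposition}\label{prop:rep}
Let $\sigma:\Theta\to\UU$ be Borel and put $U=\sigma(X,S)$. Suppose that $(X,S)$ and $\Phi$ are conditionally independent given $U$ under $\bar\Pp$. Fix a version of the conditional law of $(X,S)$ given $U$, and set
\[
\lambda(\dd x\,\dd s\mid u)=s^{-1}\,\bar\Pp(X\in\dd x,S\in\dd s\mid U=u).
\]
Then $\Psi$ is $\sigma$-marked, with $\rho(\cdot\mid u)$ proportional to $\lambda(\cdot\mid u)$.
\end{proposition}

\begin{proof}
Write $\lambda f(u)=\int f\,\dd\lambda(\cdot\mid u)$, so that $\lambda s=1$. We restrict $u$ to a Borel set $\UU_1$ of full measure on which $\lambda(\cdot\mid u)$ is concentrated on $\sigma^{-1}\{u\}$. Almost surely, every $\sigma(\vartheta_j)$ lies in $\UU_1$. Functions on $\UU$ are regarded as functions on $\Theta$ through $\sigma$. The hypothesis gives, for $f,g\ge0$,
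\begin{equation}\label{eq:camp}
\E\sum_jf(\vartheta_j)\,g(\Psi-\delta_{\vartheta_j})=c\,\bar\E\{\lambda f(U)\,g(\Phi)/Q\}.
\end{equation}
For $f:\Theta\to[0,1]$ let $\calL(f)=\E\prod_j\{1-f(\vartheta_j)\}$. If $0\le f_N\le f$ and almost surely $f_N\to f$ at all points of $\Psi$, then $\calL(f_N)\to\calL(f)$, by Fatou's lemma applied to $-\sum_j\log\{1-f_N(\vartheta_j)\}$.

\medskip\noindent\emph{Step 1: a comparison.} We claim that, for $f_0,f_1:\Theta\to[0,1]$,
\begin{equation}\label{eq:compare}
\lambda f_0\le\lambda f_1<\infty\ \text{ on }\UU_1\quad\Longrightarrow\quad\calL(f_0)\ge\calL(f_1).
\end{equation}
Multiplying $f_1$ by $\lambda f_0/\lambda f_1$, with $0/0=0$, can only increase $\calL(f_1)$. So it suffices to prove $\calL(f_0)=\calL(f_1)$ when $\lambda f_0=\lambda f_1$.

Suppose first that both functions vanish for $s\le\epsilon$, so that the products are finite. Put $f_t=(1-t)f_0+tf_1$. The derivative of $\prod_j\{1-f_t(\vartheta_j)\}$ in $t$ is $B_0(t)-B_1(t)$, where
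\[
B_i(t)=\sum_jf_i(\vartheta_j)\prod_{l\ne j}\{1-f_t(\vartheta_l)\}.
\]
The quantity $(1-t)B_0(t)+tB_1(t)$ is the probability of exactly one success in independent trials, so it is at most one. Hence $B_0,B_1$ are bounded by constants on compact subsets of $(0,1)$. By \eqref{eq:camp}, $\E B_0(t)=\E B_1(t)$. Thus $\calL(f_t)$ is constant on $(0,1)$, and on $[0,1]$ by continuity.

In general, let $f_i^\epsilon=f_i\one\{s>\epsilon\}$, and apply the case just proved to $f_i^\epsilon\min(\lambda f_0^\epsilon,\lambda f_1^\epsilon)/\lambda f_i^\epsilon$, $i=0,1$. These functions are at most $f_i$, and as $\epsilon\downarrow0$ they tend to $f_i$ wherever $\lambda f_i>0$. By \eqref{eq:camp}, almost surely no point of $\Psi$ has $f_i>0$ and $\lambda f_i=0$. This proves \eqref{eq:compare}.

\medskip\noindent\emph{Step 2: construction of $\Lambda$.} Let $\UU_\infty=\{u\in\UU_1:\lambda1(u)=\infty\}$ and $\UU_0=\UU_1\setminus\UU_\infty$. Note that $\lambda(s>\epsilon\mid u)\le1/\epsilon$. For $u\in\UU_\infty$ and $N\ge1$, let $i$ be the least integer with $\lambda(s>1/i\mid u)\ge N$, and put $b_N=\one\{s>1/i\}/\lambda(s>1/i\mid u)$ on $\sigma^{-1}\{u\}$. Put $b_N=0$ off $\sigma^{-1}(\UU_\infty)$. Then $0\le b_N\le1/N$, and $\lambda b_N=1$ on $\UU_\infty$. Define
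\[
\Lambda_N=\sum_jb_N(\vartheta_j)\,\delta_{\sigma(\vartheta_j)}.
\]

Let $g\ge0$ be a bounded Borel function on $\UU$ vanishing off $\UU_\infty$, and fix $N_0\ge2\sup g$. We have $\E e^{-\Lambda_N(g)-\Lambda_{N'}(g)}=\calL(f)$ with $f=1-e^{-g(b_N+b_{N'})}$. For each $\delta\in(0,1)$ and all large $N,N'$, we have $2(1-\delta)g\le\lambda f\le2g$. Hence \eqref{eq:compare} gives
\[
\calL(2gb_{N_0})\le\E e^{-\Lambda_N(g)-\Lambda_{N'}(g)}\le\calL\{2(1-\delta)gb_{N_0}\}.
\]
The middle term therefore converges as $N,N'\to\infty$. So $e^{-\Lambda_N(g)}$ is Cauchy in $L^2$, and $\Lambda_N(g)$ converges in probability to some $\Lambda_g\in[0,\infty]$. The limit is almost surely additive and positively homogeneous in $g$. For $g\le1$, the same comparison and $\lambda s=1$ give
\[
\E e^{-\Lambda_g}=\calL(gs)=\E\prod_j\{1-g(\sigma(\vartheta_j))S_j\}.
\]
Since $\sum_jS_j<\infty$, this tends to one when $g\downarrow0$ pointwise. Hence $\Lambda_g$ is almost surely finite, and it tends to zero almost surely along every sequence $g\downarrow0$.

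We now use \citet[Theorem 9.1.XV]{DVJ}. Consider finite nonnegative random variables indexed by the Borel sets of a Polish space. If they are almost surely additive on each pair of disjoint sets, and tend to zero almost surely along each sequence decreasing to $\emptyset$, then they have a version that is a random measure. This yields a finite random measure $\Lambda$ on $\UU_\infty$ with $\Lambda(g)=\Lambda_g$ almost surely for indicators $g$, and then for bounded $g$ by uniform approximation.

\medskip\noindent\emph{Step 3: the law of $\Psi$.} Let $\rho=\lambda/\lambda1$ on $\UU_0$ and $\rho=\lambda$ on $\UU_\infty$. Let $\xi=(U_j)$ list, with multiplicity, the values $\sigma(\vartheta_j)$ that lie in $\UU_0$. Take $f:\Theta\to[0,1]$ vanishing for $s\le\epsilon$, and $N\ge1/\epsilon$. Let $f_N$ equal $\rho f$ over $\UU_0$ and $b_N\,\rho f$ over $\UU_\infty$. Then $0\le f_N\le1$ and $\lambda f_N=\lambda f$. Over $\UU_\infty$ we have $f_N\le1/(N\epsilon)\to0$. Steps 1 and 2 give
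\[
\calL(f)=\lim_N\calL(f_N)=\E\Bigl[e^{-\Lambda(\rho f)}\prod_j\{1-\rho f(U_j)\}\Bigr].
\]
This is the generating functional of the construction in Definition~\ref{def:marked}, and such $f$ determine the law.
\end{proof}

\section{From the postulates to moment identities}\label{app:tools}

Let $Y=\tau(X)$, and let $\Pp_y$ be a regular version of $\bar\Pp(\cdot\mid Y=y)$, with expectation $\E_y$. Fix a countable algebra generating the Borel sets of $\X$. In this section and the next, $f$ and $h_\ell$ denote indicators of sets in this algebra; in particular, $f=1$ is allowed. We write $f$ also for $f(X)$.

Call a function $V$ of $\Phi$ \emph{tame} if $Q^dV$ is bounded for some $d$. For tame $V$, put
\[
[fV](a,b)=\E_y\{f(X)\,V\,S^a(1-S)^bQ^{a+b}\}.
\]
This is a moment array, with $(t_1,t_2)=(SQ,(1-S)Q)$. For bounded $V$ it is defined for all $a,b\ge0$, and $[1]>0$. We will often use that the polynomials $s^a(1-s)^b$ with $a+b=r$ span all polynomials of degree at most $r$.

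\subsection{The basic identity}

Let $\bm m=(m_1,\dots,m_k)$ be a vector of positive integers, with $k\ge0$ and \emph{degree} $|\bm m|=\sum_\ell m_\ell$. For a bounded Borel function $h$ on $\X^k$, define
\[
V_{h,\bm m}(\psi)=\sum_{(j_1,\dots,j_k)}^{\ne}h(x_{j_1},\dots,x_{j_k})\prod_{\ell=1}^kw_{j_\ell}^{m_\ell},\qquad w_j=\frac{s_j}{1-s_j},
\]
where the sum runs over distinct indices. For $k=0$ this is the constant $h$.

Fix sets $I_\ell\subseteq\{1,\dots,n\}$ of sizes $m_\ell$, and draw a sample of size $n$ from $\psi$. Sum $h$ over those enumerations of \emph{all} features of the sample in which there are $k$ features and the $\ell$th is displayed by exactly the individuals in $I_\ell$. We call the result a \emph{pattern sum}. It is bounded by $k!\sup|h|$, and its expectation is $Q(\psi)^nV_{h,\bm m}(\psi)$. In particular, $Q^nV_{h,\bm m}$ is bounded for $n\ge\max_\ell m_\ell$.

\begin{lemma}\label{lem:key}
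Suppose that $F_n^\tau$ is sufficient at horizon $i$ along $\calN$. Then the following holds for almost every $y$. For every $\bm m$ and $h=h_1\otimes\dots\otimes h_k$, there are a function $\tilde V_i$ and a vector $\bm m^\circ$ such that
\begin{equation}\label{eq:key}
[fQ^i\tilde V_i](a,b)=[fV_{h',\bm m^\circ}](a,b)
\end{equation}
for all $f$ and all $a,b$ with $a+b\in\calM$ and $a+b\ge|\bm m|$. Here:
\begin{enumerate}
\item[(i)] $\tilde V_i-V_{h,\bm m}$ is a linear combination of functions $V_{h,\bm m'}$ with $|\bm m'|<|\bm m|$;
\item[(ii)] $|\bm m^\circ|<|\bm m|$ if $k\ge1$, while for $k=0$ we have $\tilde V_i=1$ and $V_{h',\bm m^\circ}$ is a constant;
\item[(iii)] $h'$ is bounded and may depend on $y,a,b$, but not on $f$.
\end{enumerate}
If $L_n^\tau$ is sufficient at horizon $i$ along $\calN$, then $h'$ can be taken to depend on $(a,b)$ only through $a+b$.
\end{lemma}

\begin{proof}
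Permuting the pairs $(h_\ell,m_\ell)$, assume that $m_\ell>i$ exactly for $\ell\le o$. Put $\bm m^\circ=(m_1-i,\dots,m_o-i)$ and $n=a+b+1$. Let $J$ be a pattern sum of $\bm Z$ with function $f\otimes h_1\otimes\dots\otimes h_o$ and frequencies $(a+1,\bm m^\circ)$. Let $\Gamma$ be a pattern sum of $(Z'_{n,1},\dots,Z'_{n,i})$ with function $h_{o+1}\otimes\dots\otimes h_k$ and frequencies $(m_{o+1},\dots,m_k)$. By hypothesis $\E(\Gamma\mid\bm Z)=q_n(F_n^\tau)$ for a bounded function $q_n$, so
\[
\E(J\Gamma)=\E\{Jq_n(F_n^\tau)\}.
\]

We evaluate both sides by conditioning on $\Psi$ and using the Campbell measure for the first feature in $J$. That feature contributes $f(x)s^{a+1}(1-s)^b$. The remaining configuration $\psi$ contributes $Q(\psi)^n\prod_{\ell\le o}h_\ell(x_{j_\ell})w_{j_\ell}^{m_\ell-i}$, summed over distinct $j_1,\dots,j_o$. For each term, the unseen configuration $\psi'$ is $\psi$ with these $o$ points removed, and $Q(\psi')=Q(\psi)\prod_{\ell\le o}(1+w_{j_\ell})$. Therefore
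\begin{align*}
\E(J\Gamma)&=c\,\bar\E\{f(X)S^a(1-S)^bQ^{a+b+i}\,\tilde V_i\},\\
\E\{Jq_n(F_n^\tau)\}&=c\,\bar\E\{f(X)S^a(1-S)^bQ^{a+b}\,V_{h',\bm m^\circ}\},
\end{align*}
where
\begin{align*}
\tilde V_i(\psi)&=\sum_{(j_1,\dots,j_k)}^{\ne}h(x_{j_1},\dots,x_{j_k})\prod_{\ell\le o}w_{j_\ell}^{m_\ell-i}(1+w_{j_\ell})^i\prod_{\ell>o}w_{j_\ell}^{m_\ell},\\
h'(x_1,\dots,x_o)&=q_n\Bigl(\delta_{(Y,a+1)}+\sum_{\ell\le o}\delta_{(\tau(x_\ell),m_\ell-i)}\Bigr)\prod_{\ell\le o}h_\ell(x_\ell).
\end{align*}
The computation remains valid when $f(X)$ is multiplied by a bounded function of $Y$. This gives \eqref{eq:key} for almost every $y$, simultaneously for the countably many choices of $f,h,\bm m,a,b$. Expanding $(1+w)^i$ gives (i), and (ii) and (iii) are read off the formulas. If $L_n^\tau$ is sufficient, $q_n$ ignores the frequencies, so $h'$ depends on $(a,b)$ only through $n$.
\end{proof}

\subsection{Two forms of independence}

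Fix $y$. With $p$ ranging over polynomials, define two families of test variables:
\[
\calW_1=\bigl\{(f(X)-\E_yf(X))\,p(S)\bigr\},\qquad
\calW_2=\bigl\{f(X)p(S)-\E_y[f(X)p(S)]\bigr\}.
\]
Let $\calW$ be either family. A tame $V$ is \emph{$\calW$-null} if, for each $W\in\calW$, we have $\E_y(WQ^rV)=0$ for all large $r\in\calM$. By Lemma~\ref{lem:array}(i), the equality then holds for every $r$ such that $Q^rV$ is bounded. The $\calW$-null functions thus form a linear space that is closed under multiplication by $Q$ and by $Q^{-1}$.

For $r\ge|\bm m|$, the map $h\mapsto\E_y(WQ^rV_{h,\bm m})$ is integration against a finite signed measure. Hence, for a given $\bm m$, if $V_{h,\bm m}$ is $\calW$-null for all products $h=h_1\otimes\dots\otimes h_k$, then it is $\calW$-null for all bounded $h$. We use this without further mention.

\begin{lemma}\label{lem:indep}
If every $V_{h,\bm m}$ is $\calW_1$-null, then $X$ is independent of $(S,\Phi)$ under $\Pp_y$. If every $V_{h,\bm m}$ is $\calW_2$-null, then $(X,S)$ is independent of $\Phi$ under $\Pp_y$.
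\end{lemma}

\begin{proof}
Given $(X,S,\Phi)$, draw i.i.d.\ Bernoulli processes $\tilde Z_1,\tilde Z_2,\dots$ from $\Phi$. Each $W$ in the relevant family is orthogonal to all pattern sums of $(\tilde Z_1,\dots,\tilde Z_n)$. Partition the sample space according to the multiset $\{I_1,\dots,I_k\}$ of sets of individuals displaying the observed features. There are countably many cells, and a bounded function of the sample supported on one cell is a pattern sum. So $\E_y(W\mid\tilde Z_1,\dots,\tilde Z_n)=0$ for all $n$. The labels are distinct and the probabilities positive, so the law of large numbers recovers $\Phi$ from $(\tilde Z_i)_{i\ge1}$. Hence $\E_y(W\mid\Phi)=0$. The products $f(x)p(s)$ determine finite measures on $\Theta$, and both claims follow.
\end{proof}

\begin{lemma}\label{lem:freq}
Suppose that there are numbers $\beta_r$ such that $[fQ](a,b)=\beta_{a+b}\,[f](a,b)$ for all $f$, whenever $a+b$ is a large element of $\calM$. Then the constant $1$ is $\calW_2$-null.
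\end{lemma}

\begin{proof}
Let $\zeta=f(X)p(S)$. Taking linear combinations with $a+b=r$ gives $\E_y(\zeta Q^{r+1})=\beta_r\E_y(\zeta Q^r)$ for all large $r\in\calM$. This includes $\zeta=1$, so
\[
\E_y(\zeta Q^{r+1})\,\E_y(Q^r)=\E_y(\zeta Q^r)\,\E_y(Q^{r+1})
\]
for such $r$. By Lemma~\ref{lem:array}(i) this holds for all $r\ge0$. Thus $\E_y(\zeta Q^r)/\E_y(Q^r)$ equals its value $\E_y\zeta$ at $r=0$.
\end{proof}

\subsection{The dichotomy}

Call a tame $V$ \emph{neutral} if, for all $f$,
\begin{equation}\label{eq:neutral}
[fV]\,[1]=[f]\,[V]
\end{equation}
as moment arrays. Neutral functions form a linear space containing $1$. By Lemma~\ref{lem:array}(i), it suffices to check \eqref{eq:neutral} when $a+b$ is a large element of $\calM$.

\begin{lemma}\label{lem:dich}
Suppose that $Q$ and $Q^2$ are neutral. Then there is $\calW\in\{\calW_1,\calW_2\}$ with the following two properties.
\begin{enumerate}
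\item[(i)] If $V$ and $QV$ are neutral, then $V$ is $\calW$-null. In particular, $1$ is $\calW$-null.
\item[(ii)] If $V$ is $\calW$-null, then \eqref{eq:neutral} holds at every $(a,b)$ for which $Q^{a+b}V$ is bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $R_f=[f]/[1]$. For $\zeta$ equal to $f$ or to a tame $V$, define the moment array
\[
\Delta(\zeta)=[\zeta]^+[1]^--[\zeta]^-[1]^+ .
\]
Since $SQ+(1-S)Q=Q$, we have $[fQV]=[fV]^++[fV]^-$. Suppose that $V$ and $QV$ are neutral. Then $R_f([V]^++[V]^-)=R_f^+[V]^++R_f^-[V]^-$ for large $a+b$. The same identity with $V=1$ holds for all $a,b\ge0$. Thus
\begin{equation}\label{eq:system}
\begin{aligned}
(R_f^+-R_f)\,[V]^++(R_f^--R_f)\,[V]^-&=0,\\
(R_f^+-R_f)\,[1]^++(R_f^--R_f)\,[1]^-&=0.
\end{aligned}
\end{equation}
This linear system has determinant $\Delta(V)$. At a point $(a,b)$ where the determinant is nonzero, $R_f^+=R_f=R_f^-$, so $\Delta(f)$ vanishes there. Hence $\Delta(f)\Delta(V)=0$. By Lemma~\ref{lem:array}(ii),
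\begin{equation}\label{eq:either}
\Delta(f)=0\quad\text{or}\quad\Delta(V)=0 .
\end{equation}

\emph{Case 1: $\Delta(f)=0$ for every $f$.} Take $\calW=\calW_1$. We have $R_f^+=R_f^-$ everywhere, and by the second line of \eqref{eq:system} both equal $R_f$. So $R_f$ is the constant $R_f(0,0)=\E_yf(X)$. For neutral $V$, \eqref{eq:neutral} becomes
\[
\E_y\{(f(X)-\E_yf(X))\,S^a(1-S)^b\,Q^{a+b}V\}=0
\]
for all large $a+b$. Linear combinations with $a+b$ fixed show that $V$ is $\calW_1$-null, which proves (i). Conversely, a $\calW_1$-null $V$ satisfies $[fV]=\E_yf(X)\,[V]$ at each $(a,b)$ allowed in (ii). This proves (ii).

\emph{Case 2: $\Delta(f)\ne0$ for some $f$.} Take $\calW=\calW_2$. If $V$ and $QV$ are neutral, then \eqref{eq:either} gives $\Delta(V)=0$. So for large $a+b$ the ratio $[V]/[1]$ is a function $\beta^V_{a+b}$ of $a+b$ alone. By neutrality, $[fV]=\beta^V_{a+b}[f]$ for every $f$. This applies to $V=Q$, so $1$ is $\calW_2$-null by Lemma~\ref{lem:freq}. For general $V$, linear combinations now give
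\[
\E_y(WQ^rV)=\beta_r^V\,\E_y(WQ^r)=0
\]
for $W\in\calW_2$ and large $r$, which proves (i). Conversely, a $\calW_2$-null $V$ satisfies
\[
[fV](a,b)=\E_y\{f(X)S^a(1-S)^b\}\;\E_y(Q^{a+b}V)
\]
at each $(a,b)$ allowed in (ii). The same factorization holds with $f=1$, with $V=1$, or with both. This proves (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Necessity in part (a).} Fix $y$ for which the conclusion of Lemma~\ref{lem:key} holds with $i=1$ and with $h'$ depending on $(a,b)$ only through $a+b$. We show by induction on $|\bm m|$ that every $V_{h,\bm m}$ is $\calW_2$-null. For degree zero, this follows from \eqref{eq:key} with $k=0$ and Lemma~\ref{lem:freq}.

Let $|\bm m|\ge1$, let $h$ be a product, and let $W\in\calW_2$. For large $r\in\calM$, linear combinations of \eqref{eq:key} with $a+b=r$ give
\[
\E_y(WQ^{r+1}\tilde V_1)=\E_y(WQ^rV_{h',\bm m^\circ}).
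\]
The right side is zero by the induction hypothesis, because $Q^rV_{h',\bm m^\circ}$ is bounded. So $\tilde V_1$ is $\calW_2$-null. By Lemma~\ref{lem:key}(i) and the induction hypothesis, so is $V_{h,\bm m}$.

By Lemma~\ref{lem:indep}, $(X,S)$ and $\Phi$ are conditionally independent given $Y$. Proposition~\ref{prop:rep} shows that $\Psi$ is $\sigma_\emptyset$-marked.

\medskip\noindent\emph{Necessity in part (b).} Sufficiency at horizon two implies sufficiency at horizon one. Fix $y$ for which the conclusion of Lemma~\ref{lem:key} holds for both $i=1$ and $i=2$. For $k=0$, \eqref{eq:key} says that $[fQ^i](a,b)$ is a multiple of $[f](a,b)$, with a factor that does not depend on $f$. Hence $Q$ and $Q^2$ are neutral. Let $\calW$ be the family given by Lemma~\ref{lem:dich}; it may depend on $y$.

We show by induction on $|\bm m|$ that every $V_{h,\bm m}$ is $\calW$-null. Degree zero is covered by Lemma~\ref{lem:dich}(i). Let $|\bm m|\ge1$, let $h$ be a product, and write $V=V_{h,\bm m}$. Take $i\in\{1,2\}$, and $a,b$ with $a+b\in\calM$ and $a+b\ge|\bm m|$. The function $V'=V_{h',\bm m^\circ}$ in \eqref{eq:key} is $\calW$-null by the induction hypothesis, and $Q^{a+b}V'$ is bounded. We apply in turn \eqref{eq:key}, Lemma~\ref{lem:dich}(ii), and \eqref{eq:key} with $f=1$. At the point $(a,b)$ this gives
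\[
[fQ^i\tilde V_i]\,[1]=[fV']\,[1]=[f]\,[V']=[f]\,[Q^i\tilde V_i].
\]
Thus $Q^i\tilde V_i$ is neutral. The function $Q^i(\tilde V_i-V)$ is $\calW$-null by the induction hypothesis, and so it is neutral by Lemma~\ref{lem:dich}(ii). Therefore $QV$ and $Q^2V$ are both neutral. By Lemma~\ref{lem:dich}(i), $QV$ is $\calW$-null, and hence so is $V$. This completes the induction.

Let $D$ be the set of $y$ for which $X$ is independent of $(S,\Phi)$ under $\Pp_y$. It is Borel, since independence can be tested on countably many sets. Let $G(\cdot\mid y)$ be the law of $X$ under $\Pp_y$. By Lemma~\ref{lem:indep}, $(X,S)$ is independent of $\Phi$ under $\Pp_y$ for almost every $y\notin D$. The conditional law of $(X,S)$ given $\sigma_D(X,S)$ and $\Phi$ is therefore
\[
G(\cdot\mid Y)\otimes\delta_S\quad\text{on }\{Y\in D\},
\qquad
\Pp_Y\{(X,S)\in\cdot\}\quad\text{on }\{Y\notin D\}.
\]
This is a function of $\sigma_D(X,S)$ alone. By Proposition~\ref{prop:rep}, $\Psi$ is $\sigma_D$-marked with a kernel satisfying \eqref{eq:G}.

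\medskip\noindent\emph{The converse, and full sufficiency.} Let $\Psi$ be constructed as in Definition~\ref{def:marked} with $\sigma=\sigma_D$, and fix $n$. Attach to each point the set $I\subseteq\{1,\dots,n\}$ of individuals displaying it. For $u\in\UU_0\cup\UU_\infty$ define the probability measure
\[
\kappa_u(\dd x\,\dd s,I)\propto s^{|I|}(1-s)^{n-|I|}\rho(\dd x\,\dd s\mid u),\qquad I\ne\emptyset.
\]
Its normalizing constant lies in $(0,n]$. List the displayed points in uniformly random order, and let $u_\ell=(y_\ell,t_\ell)$ be their images under $\sigma_D$. Given $(\xi,\Lambda)$, $\Psi'_n$ and $(u_\ell)$, the displayed points together with their sets $I_\ell$ are independent, with laws $\kappa_{u_\ell}$. For the points attached to $\xi$, this follows from their conditional independence. For the Poisson part, it follows from the marking theorem and the independence of restrictions to disjoint sets.

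If $D=\emptyset$, then $u_\ell=(y_\ell,0)$. The conditional law of $\bm Z$ just described depends only on $L_n^\tau$, so $L_n^\tau$ is fully sufficient.

Under \eqref{eq:G}, condition also on the frequencies $m_\ell=|I_\ell|$. Each $I_\ell$ is then uniform among the sets of size $m_\ell$, independently of the label. The label has law $G(\cdot\mid y_\ell)$ if $y_\ell\in D$. Otherwise $u_\ell=(y_\ell,0)$, and its law is determined by $(y_\ell,m_\ell)$. So the conditional law of $\bm Z$ depends only on $F_n^\tau$, which is therefore fully sufficient. Full sufficiency implies sufficiency at every horizon along $\calN$, and the proof is complete. \qed

\section{Proofs of Corollary~\ref{cor:four} and Theorem~\ref{thm:sharp}}\label{app:rest}

\begin{proof}[Proof of Corollary~\ref{cor:four}]
Points (ii) and (iii) are Theorem~\ref{thm:main}(a) with $\tau$ constant and with $\tau$ the identity. Point (iv) is Theorem~\ref{thm:main}(b) with $\Y$ a single point. There $D=\emptyset$ gives the mixed Poisson and mixed binomial priors, and $D=\Y$ gives i.i.d.\ labels with law $G$, independent of $(S_j)$.

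We turn to (i). For a Poisson process, the displayed and undisplayed points are independent. Conversely, assume the postulate in (i). By (ii), $\Psi$ is mixed Poisson or mixed binomial with some base measure $\nu$. Put $\phi(t)=\E e^{-\gamma t}$ in the first case and $\phi(t)=\E(1-t)^M$ in the second. For real $z\ge1$, let $t_z=\int\{1-(1-s)^z\}\,\dd\nu$; it is finite, continuous and strictly increasing in $z$. Conditioning on $\gamma$ or $M$ gives
\[
\E\{Q(\Psi)^z\}=\phi(t_z),\qquad
\bar\E(Q^{z-1})=c^{-1}\int sQ(\psi)^z\,\dd C=\frac{\phi'(t_z)}{\phi'(t_1)}.
\]
Moreover, $\Pp(K_n=0)=\E\{Q(\Psi)^n\}$ and $\Pp(K_1=K_n=1)=c\,\bar\E(Q^{n-1})$, and both are positive. For $n\in\calN$, the event $\{Z'_{n,1}=0\}$ has the same conditional probability given either event. Thus
\[
\E\{Q(\Psi)^{n+1}\}\,\bar\E(Q^{n-1})=\E\{Q(\Psi)^n\}\,\bar\E(Q^n).
\]
By Lemma~\ref{lem:array}(i) this holds for all $n\ge1$. Hence $\bar\E(Q^{z-1})=\E\{Q(\Psi)^z\}/\E\{Q(\Psi)\}$ for integers $z\ge1$. Since moments determine finite measures on $[0,1]$, it holds for real $z\ge1$ as well. So $\phi'/\phi$ is constant on a nondegenerate interval. By analyticity and $\phi(0+)=1$, we get $\phi(t)=e^{-\beta t}$ for a constant $\beta$. Then $\gamma$ is constant, or $M$ is Poisson, and in either case $\Psi$ is a Poisson process.
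\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\mathcal E=\{0\}\cup\{n+i:n\in\calN,\ 0\le i\le H\}$. By M\"untz's theorem, the powers $t^r$, $r\in\mathcal E$, span a dense subspace of $L^2(0,1)$ only if $\sum_{r\in\mathcal E\setminus\{0\}}1/r=\infty$ \citep[Section 4.2]{BE95}. Here the series converges, so there is a nonzero real $\chi\in L^2(0,1)$ with
\[
\int_0^1(1-s)^r\chi(s)\,\dd s=0,\qquad r\in\mathcal E .
\]
Its positive and negative parts $\chi_+,\chi_-$ have the same finite, positive integral. Define
\[
\nu_\pm(\dd x\,\dd s)=\one_{[0,1]}(x)\,\chi_\pm(s)\,\dd x\,\dd s+\one_{(1,2]}(x)\,\dd x\,\delta_{1/2}(\dd s).
\]
Let $\varepsilon$ be a fair random sign and, given $\varepsilon$, let $\Psi$ be Poisson with intensity $\nu_\varepsilon$. The labels form a Poisson process with finite diffuse intensity, independent of $\varepsilon$.

Fix $n\in\calN$. For nonempty $I\subseteq\{1,\dots,H\}$, consider the labels that occur in $Z'_{n,i}$ exactly for $i\in I$. Given $\varepsilon$, these form Poisson processes that are independent of each other and of $\bm Z$, with intensities
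\[
\int_{s\in(0,1)}s^{|I|}(1-s)^{n+H-|I|}\,\nu_\varepsilon(\dd x\,\dd s).
\]
The integrand is a linear combination of $(1-s)^n,\dots,(1-s)^{n+H}$, so the intensities do not depend on $\varepsilon$. Hence $(Z'_{n,1},\dots,Z'_{n,H})$ is independent of $\bm Z$.

It remains to exclude the classes of Corollary~\ref{cor:four}. For an almost surely finite process in any of the classes (i)--(iii), the probabilities $S_j$ are conditionally independent given the labels. Here there are, with positive probability, two labels in $[0,1]$. The corresponding values $\chi(S_j)$ both have sign $\varepsilon$, which is still a fair sign given the labels. So $\Psi$ is in none of these classes. Finally, the mean measure $(\nu_++\nu_-)/2$ is not a product measure, so the labels are not i.i.d.\ and independent of the probabilities.
\end{proof}

\end{document}
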